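# Three synapses per neuron are necessary and sufficient for robust exponential capacity in Hopfield networks with random tie-breaking

Claude

*Autonomous unpublished manuscript*

## Abstract

Chaudhuri and Fiete constructed Hopfield networks with exponentially many stable states, each of which corrects a linear number of errors. Their neurons have a bounded but large number of synapses. We determine how small this number can be. Under their dynamics, in which a neuron with zero input tosses a fair coin, the answer is three. We construct 3-regular networks, with all weights and biases equal to ±1, that store $2^{\alpha N}$ states for any $\alpha<1/60$. They remove any sufficiently small constant fraction of errors in $O(\log N)$ sweeps. With two synapses per neuron, only boundedly many states can be this robust. The coin is essential at degree three with ±1 weights: if tied neurons keep their state or take a preset value, at most one state corrects more than $O(\log N)$ errors. Exact ties can be replaced by low-temperature noise, at the price of approximate recall, or by a fourth synapse and unequal weights.

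## 1 Introduction

A Hopfield network [2] uses the same synapses to define its memories and to restore them after corruption. Chaudhuri and Fiete [1] showed that pairwise synapses can do both jobs for an expander code [3]. Their network is sparse in the sense that its degrees do not grow with its size. The degrees are nevertheless large. With five parity checks per input and six inputs per check, each input neuron has 160 synapses.

How much of this connectivity is needed? Standard gadgets reduce the degree of a quadratic energy while preserving its global minima [9]. They may also create local minima, and any local minimum close to a memory destroys its robustness. The simplest network of degree three shows the difficulty. If each neuron follows the majority of its neighbors, a cycle of wrong neurons is never repaired, and every 3-regular graph has a cycle of logarithmic length.

We prove that a logarithmic obstruction persists for every choice of ±1 weights and real biases, as long as tied neurons keep their state or take preset values. We then show that the random tie-breaking used in [1] removes it. A network of excitatory hexagons and inhibitory triangles achieves robust exponential capacity at the smallest possible degree.

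## 2 Results

A network has $N$ neurons $s_i\in\{-1,+1\}$, symmetric weights $w_{ij}$ with $w_{ii}=0$, and biases $b_i$. The *degree* of a neuron is its number of nonzero weights. The fields and energy are

$$h_i(s)=\sum_j w_{ij}s_j+b_i,\qquad E(s)=-\sum_{i<j}w_{ij}s_is_j-\sum_i b_is_i. \tag{1}$$

An updated neuron takes the sign of its field. Unless stated otherwise, it tosses a fair coin when the field is zero, an event we call a *tie*. Neurons update at the rings of independent rate-one Poisson clocks. The resulting sequence of updates is that of [1], and one unit of time is one sweep of about $N$ updates. Passing to the $\{0,1\}$ states of [1] changes only the biases.

A state is *stable* if no update can change it. A stable state $x$ *corrects $r$ errors* if the network reaches $x$ with probability one from every state within Hamming distance $r$. All neurons are counted in $N$, any of them may be corrupted, and none is clamped.

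Proofs are in the Supplementary Information (S1–S7).

### 2.1 Two obstructions to decoding with few synapses

**Theorem 1.** *In a network of maximum degree two, with arbitrary real weights and biases, at most $2^{4N/r}$ stable states correct $r$ errors, for each integer $r\ge1$.*

When $r$ is linear in $N$, this bound is a constant.

A network has a *fixed tie rule* if each neuron, when tied, either always keeps its state or always takes one preset value. This includes networks in which ties never occur.

**Theorem 2.** *In a network of maximum degree three with weights ±1, arbitrary real biases and a fixed tie rule, at most one stable state corrects $6\log_2N+7$ errors.*

Both bounds hold even if recovery is required only with positive probability.

### 2.2 Robust exponential capacity with three binary synapses

**Theorem 3.** *For every $\alpha<1/60$ there are $\beta,c>0$ and networks of arbitrarily large size $N$ with the following properties under random tie-breaking.*

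1. *Every neuron has exactly three synapses, and every nonzero weight and every bias is ±1.*
2. *The energy has at least $2^{\alpha N}$ global minima. Each is stable and corrects $\beta N$ errors.*
3. *Starting from $r\le\beta N$ errors, the probability that recovery is incomplete at integer time $t$ is at most $2re^{-ct}$.*

Theorems 1 and 3 show that the minimum degree for robust exponential capacity is exactly three. Since the errors are arbitrary, independent noise of any rate below $\beta$ is also corrected with high probability. The $O(\log N)$ recovery time has optimal order, because every corrupted neuron must update at least once.

### 2.3 Structure of the network

Call a synapse of weight $+1$ a *link*, and call a neuron *active* when its state is $+1$. Fix an even integer $k\ge8$. The network has the following parts.

- A **triangle** is three neurons of bias $-1$, joined pairwise by weights $-1$. Each of them will receive exactly one link.
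- A **cell** is three triangles, with one link between each pair. One neuron in each triangle remains unlinked. These are the cell's three *terminals*.
- A **check module** is a chain of $k-2$ cells, in which consecutive cells are joined by a link between terminals. The $k$ unused terminals are its *ports*.
- A **variable module** is a hexagon of six neurons joined by links, with biases alternating between $+1$ and $-1$. All six neurons are ports.

Let $G$ be a bipartite multigraph with $n$ variables of degree 6 and $6n/k$ checks of degree $k$. A random such graph has the sparsity property we need (S3). Replace each vertex by its module, and each edge by a link between two unused ports. Every neuron now has three distinct neighbors, and

$$N=(60-108/k)\,n. \tag{2}$$

The energy is smallest when all linked neurons agree and every triangle has one active neuron. Each hexagon then holds one bit, and each check module enforces even parity on its ports. There are at least $2^{(1-6/k)n}$ such states. For example, $k=12$ gives at least $2^{N/102}$.

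### 2.4 Credit assignment through ties

Call a wrong neuron *held* if its field strictly favors its wrong value. Any other wrong neuron can be repaired without raising the energy.

Whichever bit a hexagon stores, three of its neurons have biases favoring that bit. Such a neuron is held only if all three of its neighbors are wrong. The other three neurons are biased against the stored bit, but a single wrong neighbor only brings them to a tie.

As a result, a set of held errors must use at least three ports of every hexagon it meets. By parity, it must use at least two ports of every check module it meets. It therefore branches, and small subgraphs of a random graph have too few edges to contain it.

### 2.5 Dispensing with exact ties

Thermal noise makes approximate ties sufficient. In *Boltzmann dynamics* at inverse temperature $\theta$, an updated neuron flips with probability $1/(1+e^{2\theta s_ih_i})$.

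**Theorem 4.** *For the networks of Theorem 3 and every $\varepsilon>0$, there are $\theta_0,t_0,c'>0$ such that the following holds for large $N$. Let $\theta\ge\theta_0$, and perturb each existing weight and each bias by at most $1/\theta$. Start the Boltzmann dynamics within distance $\beta N$ of a stored state. With probability at least $1-e^{-c'N}$, it is within distance $\varepsilon N$ of that state throughout $[t_0,e^{c'N}]$.*

One additional synapse removes the need for randomness altogether.

**Theorem 5.** *There are $\alpha,\beta>0$ and arbitrarily large networks of maximum degree four, with bounded integer weights and biases and no ties in any state, that have $2^{\alpha N}$ stable states correcting $\beta N$ errors. From $r\le\beta N$ errors, recovery takes $O(r)$ flips under every update order that visits each neuron infinitely often.*

## 3 Discussion

The closest earlier result is [1], whose dynamics and use of expander codes we retain. Its guaranteed information rate is $1/166$ for the parameters quoted in the Introduction, and its analysis lets the constraint neurons settle while the inputs are held fixed. Theorem 3 needs no such preparation and lowers the degree to the minimum possible. We have not optimized $\beta$, and we do not claim a larger error fraction than [1].

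The clique networks of Hillar and Tran [5] and of Fiete, Schwab and Tran [6] have growing degree and vanishing rate. Mazumdar and Rawat [7] use expander decoding with richer updates than (1). The recent exponential memory of Shafiei Kafraj, Krotov and Latham [8] has densely connected layers. We know of no earlier determination of the minimum degree.

Several ingredients are borrowed. Our cell is Fisher's encoding of parity by perfect matchings [4], with a winner-take-all triangle at each vertex. The expansion arguments and the parallel decoder in S7 follow Sipser and Spielman [3]. Simulating a circuit by geometrically decreasing symmetric weights is classical [10]. Long thermal lifetimes from linear energy barriers are known for codes with many-body interactions [11]. The new steps are the use of alternating biases and ties to force errors to branch at degree three, and the energy comparison behind Theorem 2.

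Two questions about networks without ties remain open. With unrestricted weights, Theorems 1 and 5 place the minimum degree at three or four. With ±1 weights, Theorem 2 shows that it is at least four, but we do not know its value.

## References

[1] R. Chaudhuri and I. Fiete. Bipartite expander Hopfield networks as self-decoding high-capacity error correcting codes. *NeurIPS*, 2019.

[2] J. J. Hopfield. Neural networks and physical systems with emergent collective computational abilities. *PNAS* 79, 1982.

[3] M. Sipser and D. Spielman. Expander codes. *IEEE Trans. Inf. Theory* 42, 1996.

[4] M. E. Fisher. On the dimer solution of planar Ising models. *J. Math. Phys.* 7, 1966.

[5] C. Hillar and N. M. Tran. Robust exponential memory in Hopfield networks. arXiv:1411.4625.

[6] I. Fiete, D. J. Schwab and N. M. Tran. A binary Hopfield network with 1/log(n) information rate and applications to grid cell decoding. arXiv:1407.6029.

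[7] A. Mazumdar and A. S. Rawat. Associative memory using dictionary learning and expander decoding. arXiv:1611.09621.

[8] M. Shafiei Kafraj, D. Krotov and P. E. Latham. A biologically plausible dense associative memory with exponential capacity. arXiv:2601.00984.

[9] V. Choi. Minor-embedding in adiabatic quantum computation: I. *Quantum Inf. Process.* 7, 2008.

[10] I. Parberry. *Circuit Complexity and Neural Networks*. MIT Press, 1994.

[11] Y. Hong, J. Guo and A. Lucas. Quantum memory at nonzero temperature in a thermodynamically trivial system. *Nat. Commun.* 16, 2025.

# Supplementary Information

Throughout, $x^S$ denotes $x$ with the neurons in $S$ flipped. Flipping neuron $i$ in state $s$ changes $E$ by $2s_ih_i(s)$.

## S1 Networks of degree two

*Proof of Theorem 1.* The components of the network are paths and cycles. A component with $m>r$ neurons can be divided into pieces of at most $r$ neurons by cutting at most $\lceil m/r\rceil\le2m/r$ synapses. Do this in every such component. The cut synapses have at most $4N/r$ endpoints in total.

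Suppose that distinct stable states $x,y$ agree on these endpoints. Choose a piece $P$ on which they differ, and let $z$ equal $y$ on $P$ and $x$ elsewhere. On each neuron of $P$ and its neighbors, $z$ agrees with $y$. On each other neuron and its neighbors, $z$ agrees with $x$. Thus $z$ is a stable state other than $x$ within distance $r$ of $x$, so $x$ does not correct $r$ errors.

A state that corrects $r$ errors is therefore determined by its values on the endpoints. ∎

## S2 Networks of degree three with a fixed tie rule

**Claim 1.** *A nonempty graph of maximum degree three on at most $N$ vertices has a vertex set $S$ with $|S|\le6\log_2N+7$ and fewer than $|S|$ edges leaving it.*

*Proof.* For a connected set $S$ spanning $e(S)$ edges, let $\kappa(S)=e(S)-|S|+1$ and $d(S)=\sum_{v\in S}(3-\deg v)$. The number of edges leaving $S$ is

$$|S|+2-\big(2\kappa(S)+d(S)\big).$$

Neither $\kappa$ nor $d$ decreases when $S$ is enlarged to another connected set.

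Start with a single vertex. If no edge leaves $S$, we are done. Otherwise, consider the non-backtracking walks of length at most $\ell=\lfloor\log_2N\rfloor+1$ that begin with one fixed edge leaving $S$. At least one of the following occurs:

- a walk reaches a vertex outside $S$ of degree below three;
- a walk returns to $S$;
- two distinct walks that do not return to $S$ have the same endpoint.

Indeed, if none occurred, there would be $2^\ell-1\ge N$ distinct endpoints outside $S$.

Add the vertices of the one or two walks concerned. In the first case $d$ increases. In the other cases a new cycle appears, so $\kappa$ increases. After at most three such steps, $2\kappa+d\ge3$ and $|S|\le1+6\ell$. ∎

*Proof of Theorem 2.* We first arrange that every flip lowers $E$ by at least 2. The sum $\sum_jw_{ij}s_j$ always has the parity of the degree of $i$. A neuron that can tie and then keeps its state already has integer fields. Any other neuron becomes active exactly when this sum is at least some integer $\tau$ of the same parity. Replacing its bias by $1-\tau$ makes its fields odd and leaves the dynamics unchanged. Every flip now has $|h_i|\ge1$, as required.

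Suppose that $x\ne y$ both correct $6\log_2N+7$ errors. Let $D$ be the set on which they differ, and apply Claim 1 to the graph induced on $D$ to obtain $S\subseteq D$. Returning from $x^S$ to $x$ takes at least $|S|$ flips, and the same holds for $y$. Hence

$$[E(x^S)-E(x)]+[E(y^S)-E(y)]\ge4|S|. \tag{3}$$

On the other hand,

$$E(x^S)-E(x)=2\sum_{i\in S}x_i\Big(b_i+\sum_{j\notin S}w_{ij}x_j\Big).$$

When we add the corresponding expression for $y$, the biases and the terms with $j\notin D$ cancel. The left side of (3) therefore equals $4\sum_{i\in S,\,j\in D\setminus S}w_{ij}x_ix_j$. By the choice of $S$, this is less than $4|S|$, a contradiction. ∎

## S3 Locally sparse graphs

We use a standard property of random graphs. Edges are counted with multiplicity.

**Claim 2.** *Fix integers $k>z\ge3$. There is $\gamma>0$ such that, for large $n$ divisible by $k$, some bipartite multigraph with $n$ variables of degree $z$ and $zn/k$ checks of degree $k$ satisfies*

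$$e(U)\le1.1|U|\quad\text{for every vertex set }U\text{ with }|U|\le\gamma n. \tag{4}$$

*Proof.* Match the $zn$ edge ends on the two sides uniformly at random. There are at most $\binom{2n}{u}\le(6n/u)^u$ sets of $u$ vertices. For each, take a union bound over subsets of its at most $zu$ edge ends on the variable side. When $ku\le zn$, the probability that it spans more than $1.1u$ edges is at most $2^{zu}(ku/zn)^{1.1u}$.

Thus (4) fails with probability at most $\sum_{1\le u\le\gamma n}[C(u/n)^{0.1}]^u$, where $C$ depends only on $z,k$. For small $\gamma$, this tends to zero. ∎

In S4–S6, the graph $G$ satisfies (4) with $z=6$. Write $g=9(k-2)$ for the size of the largest module.

## S4 The three-synapse network: stored states

Let $a_T$ be the number of active neurons in triangle $T$. The weights and biases of $T$ contribute $2(a_T-1)^2-2$ to $E$. A link $ij$ contributes $2\cdot\mathbf 1[s_i\ne s_j]-1$. Divide the bias of each hexagon neuron equally between its two hexagon links. Up to an additive constant, $E/2$ then equals

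$$H=\sum_T(a_T-1)^2+\sum_{\text{hexagon links }pq}\Big(\mathbf 1[s_p\ne s_q]+\frac{s_q-s_p}{4}\Big)+\sum_{\text{other links }ij}\mathbf 1[s_i\ne s_j], \tag{5}$$

where $b_p=+1$ and $b_q=-1$. A hexagon term is zero if its ends agree, and is $1/2$ or $3/2$ otherwise. All terms are therefore nonnegative. A flip changes $H$ by $s_ih_i\in\{0,\pm2,\pm4\}$.

**Claim 3.** *An assignment to the ports of a check module extends to a state in which all internal terms of the module vanish if and only if an even number of ports are active. The extension is unique.*

*Proof.* Suppose that the internal terms of a cell vanish. Its active links then form a matching on its three triangles. If the matching is empty, all three terminals are active. If it has one link, only the terminal of the remaining triangle is active. So each odd terminal pattern occurs exactly once, and no even pattern occurs.

Given the ports, these parity conditions determine the links between cells successively along the chain. Adding the conditions shows that the last one holds exactly when the number of active ports is congruent to $k-2$ modulo 2. ∎

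The states with $H=0$ thus correspond bijectively to the solutions of the $6n/k$ parity checks of $G$. There are at least $2^{(1-6/k)n}$ of them. By (2), the resulting rate bound tends to $1/60$ as $k$ grows.

In such a state $x$, the *margin* $m_i=x_ih_i(x)$ is 2 at every triangle neuron. At hexagon neurons it is $3+b_ix_i$, which alternates between 2 and 4. Hence $x$ is stable.

## S5 The three-synapse network: error-correcting dynamics

Fix a stored state $x$ and a state $s=x^S$. The neurons in $S$ are *wrong*. Let $U$ be the set of modules that contain a wrong neuron, so that $|U|\le|S|\le g|U|$. We have

$$x_ih_i(s)=m_i-2\sum_{j\in S}w_{ij}x_ix_j. \tag{6}$$

The product $w_{ij}x_ix_j$ is $-1$ on the synapse between the two neurons of a triangle that are inactive in $x$. It is $+1$ on every other synapse.

A wrong neuron is *held* if (6) is negative, and *correctable* otherwise. A module in $U$ is *stuck* if all its wrong neurons are held.

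**Claim 4.** *In the subgraph of $G$ induced on $U$, a stuck variable module has degree at least three and a stuck check module has degree at least two.*

*Proof.* In a stuck hexagon, a wrong neuron of margin 4 has three wrong neighbors, and a wrong neuron of margin 2 has at least two. If the whole hexagon is wrong, its three neurons of margin 4 have wrong outside neighbors.

Otherwise, take a maximal arc of wrong neurons. Each end has a correct neighbor on the hexagon. It must therefore have margin 2, and both its other neighbors must be wrong. The arc consequently has two distinct ends and an interior neuron of margin 4. All three have wrong outside neighbors.

Now take a triangle in a stuck check module. Let $a$ be its neuron that is active in $x$, and let $p,q$ be the others. If $p$ is wrong, (6) requires that $a$ and the neuron linked to $p$ are wrong and that $q$ is correct. The same holds with $p,q$ exchanged, so at most one of them is wrong. If $a$ is wrong, it needs two wrong neighbors. These must be its linked neuron and exactly one of $p,q$.

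Thus every triangle of the module still has exactly one active neuron, and every wrong neuron is linked to a wrong neuron. All internal terms of the module vanish. By Claim 3, its port pattern is even and differs from that of $x$. At least two ports are therefore wrong, and each has a wrong outside neighbor. ∎

Call $s$ *near* $x$ if $|U|\le\gamma n$.

**Claim 5.** *If $s$ is near $x$, at least $|U|/12$ modules contain a correctable neuron, and*

$$|U|/24\le H(s)\le4|S|. \tag{7}$$

*Proof.* Since $G$ is bipartite, Claim 4 and (4) bound the number of stuck modules by

$$e(U)/3+e(U)/2\le\tfrac{11}{12}|U|.$$

This gives the first assertion.

Suppose that all terms of (5) involving a module in $U$ vanish, including those of its outside links. The margin calculation in S4 then gives $s_ih_i(s)>0$ throughout the module, so it is stuck. Hence at least $|U|/12$ modules are involved in a nonzero term. A nonzero internal term is at least $1/2$, and a nonzero term shared by two modules equals 1. This proves the lower bound. The upper bound holds because each flip changes $H$ by at most 4. ∎

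Choose $\beta>0$ so that $120\beta N+1\le\gamma n$ for large $N$.

**Claim 6.** *A sequence of flips starting within distance $\beta N$ of $x$ stays near $x$ as long as $H\le5\beta N$.*

*Proof.* The initial state is near $x$. A near state with $H\le5\beta N$ has $|U|\le120\beta N$ by (7), and one flip changes $|U|$ by at most one. ∎

The next claim shows that many neurons are only a bounded number of moves away from lowering the energy.

**Claim 7.** *There is a constant $L=L(k)$ such that every state $s$ near $x$ has at least $H(s)/8$ neurons $i$ with the following property. Some sequence of flips from $s$, of distinct neurons within distance $L-1$ of $i$ in the network, never raises $H$ and ends with a flip of $i$ that lowers $H$.*

*Proof.* Repair $s$ in rounds. In each round, flip a set of pairwise nonadjacent correctable neurons containing at least a quarter of all correctable neurons. Such a set exists because the degree is three. No flip raises $H$, and the state stays near $x$. By Claim 5, each round removes at least a fraction $1/(48g)$ of the remaining errors.

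By (7), the initial number of errors is at most $24gH(s)$. After $L=\lceil48g\ln(192g)\rceil$ rounds, the value of $H$ is at most

$$4\Big(1-\frac1{48g}\Big)^L\,24gH(s)\le H(s)/2.$$

A flip lowers $H$ by at most 4, and no neuron flips twice. So at least $H(s)/8$ distinct neurons made flips that lowered $H$.

Suppose that $i$ made such a flip in round $t$. From each round $t'\le t$, retain only the flips within distance $t-t'$ of $i$. Whenever a flip is retained, so are all earlier flips of that neuron's neighbors. Every retained flip therefore sees the same field as before. ∎

*Proof of Theorem 3.* It remains to prove recovery. Attach an independent uniform variable on $[0,1]$ to each clock ring, and flip the neuron when this variable is below its flip probability.

For a neuron $i$ from Claim 7, let $A_i$ be the following event. During the next unit of time, the rings within distance $L$ of $i$ are exactly those of the prescribed sequence, in order, and all their uniform variables are below $1/(1+e^8)$. This neighborhood has bounded size, so $\Pr(A_i)\ge p$ for a constant $p=p(k)>0$. On $A_i$ the sequence is carried out, whatever happens elsewhere, and the flip of $i$ lowers $H$ by at least 2.

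Start with $r\le\beta N$ errors. Then $H\le4r$ initially, and $H$ never increases. By Claim 6 the state is always near $x$. Claim 7 and linearity of expectation give

$$\mathbb E[H(s_{t+1})\mid s_t]\le(1-p/4)H(s_t).$$

The value of $H$ is an even integer, and by (7) it is positive at every near state other than $x$. Markov's inequality yields $\Pr(s_t\ne x)\le2r(1-p/4)^t$. This proves both the time bound and recovery with probability one. ∎

## S6 Noisy updates and perturbed weights

*Proof of Theorem 4.* We continue to use the unperturbed function $H$. The perturbation changes each field by at most $4/\theta$. At a clock ring, a flip that does not raise $H$ therefore has probability at least $1/(1+e^8)$. A flip that raises $H$ has probability at most $e^{8-4\theta}$. In particular, the events $A_i$ have the same effect as before.

Put $\eta=\min\{\beta,\varepsilon/(72g)\}$. Consider a unit time interval that starts at a near state with $H\ge\eta N$. Among the neurons given by Claim 7, choose a linear number whose neighborhoods of radius $L$ are disjoint. Their events $A_i$ are independent. By the Chernoff bound, downhill flips remove at least $2\zeta N$ from $H$ during the interval, except with probability $e^{-\Omega(N)}$. Here $\zeta\in(0,\eta]$ does not depend on $\theta$.

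In any unit interval, the number of uphill flips is dominated by a Poisson variable of mean $Ne^{8-4\theta}$. Each adds at most 4 to $H$. If $\theta_0$ is large enough, they add at most $\zeta N$ in total, again except with probability $e^{-\Omega(N)}$.

For small $c'$, a union bound makes these estimates valid in every unit interval up to time $e^{c'N}$, with probability at least $1-e^{-c'N}$. On this event, $H$ starts at no more than $4\beta N$ and never exceeds $5\beta N$, so Claim 6 applies throughout. It falls by at least $\zeta N$ per interval until it is below $\eta N$, which happens by time $t_0=\lceil4\beta/\zeta\rceil$.

Afterwards, $H\le(\eta+\zeta)N$ at integer times and $H\le3\eta N$ at all times. By (7), the number of errors is at most $72g\eta N\le\varepsilon N$. ∎

## S7 Four synapses and no ties

*Proof of Theorem 5.* We build a 3-regular *core* and attach a weak circuit that breaks its ties toward a local estimate of the stored state.

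**The core.** Use Claim 2 with $z=15$ and $k=16$, and keep the same check modules. A variable module now consists of three hexagons and a *hub* of bias zero, linked to one neuron of each hexagon. It has 15 ports. The hub has odd core field in every state, and margin 3 in stored states.

Claim 4 still holds. If the hub of a stuck module is correct, some hexagon has three wrong outside neighbors, all in check modules. If the hub is wrong and held, at least two hexagons contain wrong neurons, and each has at least two wrong neighbors in check modules.

Claim 5 follows as before, with $g=126$. The core has at least $2^{n/16}$ stored states.

**A local estimate.** Read one bit from each hub. In one *round*, simultaneously flip every bit for which at least 8 of its 15 edges lead to violated checks.

Let $F$ and $F'$ be the sets of wrong bits before and after a round. Let $C$ be the set of checks with at least two edges to $F\cup F'$, and let $m\ge2|C|$ count those edges. A wrong bit that is not flipped has at least 8 edges to satisfied checks, each of which has another edge to $F$. A correct bit that is flipped has at least 8 edges to violated checks, each of which has an edge to $F$. Hence $m\ge8|F'|$.

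All these sets have size $O(|F|)$. When $|F|/n$ is small enough, (4) gives

$$m\le1.1\big(|F|+|F'|+m/2\big).$$

It follows that $3.6|F'|\le1.1(|F|+|F'|)$, so $|F'|\le|F|/2$.

Run eight rounds. The *target* of a hexagon neuron is the resulting bit of its variable. The targets in a check module are the extension of its 16 resulting bits given by Claim 3, or any fixed values if their parity is odd. Each wrong resulting bit affects at most 16 modules. If $F$ is the set of wrong hubs, at most $16|F|/2^8=|F|/16$ modules contain a wrong target.

**The circuit.** Each target depends on boundedly many hubs, and each hub affects boundedly many targets. So the targets are computed by a circuit of size $O(n)$ and constant depth $T$ with two kinds of gate:

- AND and OR gates with two possibly negated inputs and one output;
- copy gates with one possibly negated input and at most two outputs.

Each hub feeds a single copy gate, and each target has its own output gate.

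Make every gate a neuron. Put $\delta=1/(48g)$ and $\lambda_t=\delta3^{-t}$. A gate at depth $t\ge1$ has input weights $\pm\lambda_t$, and bias $-\lambda_t$, $+\lambda_t$ or 0 for AND, OR or copy respectively. Join each output gate to its core neuron with weight $+\lambda_{T+1}$. The maximum degree is four, and the total number of neurons is $N=\Theta(n)$.

The inputs and bias of a gate at depth $t$ contribute at least $\lambda_t$ to its field in absolute value. Its outputs contribute at most $2\lambda_t/3$. The gate therefore always updates to its logical value. Hubs have odd core fields, and the other core neurons have even core fields plus $\pm\lambda_{T+1}$. Every field thus has magnitude at least $\lambda_{T+1}$. Dividing all parameters by $\lambda_{T+1}$ gives bounded integers.

**Recovery.** Extend a stored core state $x$ by evaluating the circuit. The resulting state $\bar x$ is stable. Let $H'=(E-E(\bar x))/2$ for the full network.

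With the core fixed at $x$, the evaluated circuit is the only stable state of the gates, so it minimizes their energy. Each core neuron has one circuit synapse, of magnitude at most $\delta$. For a core state near $x$ and any gate states, (7) therefore gives

$$H'\ge H-\delta|S|\ge|U|/48.$$

Starting from $r$ errors, we have $H'\le5r$, and $H'$ never increases. For small enough $\beta$, the argument of Claim 6 shows that $|U|\le240r$ throughout. Each flip lowers $H'$ by at least $\lambda_{T+1}$, so the network reaches a stable state after $O(r)$ flips.

In this state all gates have their logical values. Suppose that $U\ne\emptyset$. At least $|U|/12$ modules contain a correctable neuron, whereas at most $|U|/16$ contain a wrong target. Some correctable neuron $i$ therefore lies in a module whose targets are all correct. If $i$ is a hub, its full field satisfies $x_ih_i\ge1-\delta$. Otherwise it satisfies $x_ih_i\ge\lambda_{T+1}$. In either case $i$ would flip, contradicting stability.

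Thus the core equals $x$, and the final state is $\bar x$. ∎
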